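# Two Examples per Class: The Batch Size Needed to Remove the Minority Drop

Claude

*Autonomous unpublished manuscript*

## Abstract

When classes are imbalanced, a gradient step can lower the total loss while raising the loss of a rare class. With exact gradients and two classes, per-class normalization prevents this. With mini-batches it fails, and the known guarantees need large batches or running estimates of the full gradients. We determine what batch size is needed, over all update rules.

Two examples per class are necessary and sufficient. An explicit rule, built from a determinant, decreases every class loss in expectation for small steps whenever the class gradients are linearly independent, and its mean never points uphill for any class. This holds for any number of classes, any imbalance and any noise level. No rule with a finite batch can dispense with the independence condition.

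We then find the cost of this guarantee. For $L$ classes and Gaussian noise in dimension $m\gg L$, there is a sharp critical batch size, smaller than the usual gradient noise scale by a factor of order $\sqrt{m/L}$. Above it, the determinant rule is as efficient as ordinary SGD up to a constant. Below it, every rule that protects all classes is exponentially slow in $L$. We compute the exponent and show that the determinant rule attains it.

## 1. Introduction

On imbalanced data, rare classes are learned late, and their performance often deteriorates before it improves (Anand et al., 1993; Ye et al., 2021). Francazi, Baity-Jesi and Lucchi (2023) named this effect the *minority initial drop* (MID). They asked how a gradient method must be changed so that the loss of every class decreases.

Their answer has two parts. For two classes and exact gradients, normalizing each class gradient is enough. For mini-batches it is not, because a noisy unit vector has a shortened mean, and the shortening differs between classes. They call this *directional noise*. Their analysis of per-class normalized SGD (PCNSGD) therefore has a noise floor, and gives monotone losses only for large batches. Their rescaled variant needs full-batch gradients.

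This leaves open whether large batches are a requirement of normalization or of the problem itself. We settle this by considering every possible map from a batch to an update. The contributions are the following.

- **Two examples per class suffice.** An explicit rule makes all class losses fall at exactly prescribed relative rates, in expectation and to first order in the step size (Th. 4.1). On overparametrized linear models, it drives every class loss to zero with a constant step size, decreasing each one in expectation at every step (Th. 4.3).

- **One example does not.** If some class has a single example in the batch, a rule that never harms any class cannot help any of the other classes, even when it knows their gradients exactly (Th. 4.2).

- **Efficiency needs much less than accurate gradients.** For arbitrary noise, the batch size at which the rule matches SGD depends on the operator and Frobenius norms of the noise covariance. Accurate gradients require a batch of the order of its trace (Th. 5.1).

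- **The critical batch size is sharp.** For Gaussian noise, we find the threshold with its constant, and the optimal exponential slowdown below it (Th. 5.2). Its order of magnitude persists if small harm is tolerated (Th. 5.3).

## 2. Related work

Decreasing all class losses is a multi-objective problem. With exact gradients, the multiple-gradient descent algorithm (MGDA) gives a common descent direction (Fliege and Svaiter, 2000; Désidéri, 2012). Its mini-batch version is biased (Liu and Vicente, 2024). The bias can be reduced by growing the batch (Liu and Vicente, 2024; Chen, 2026), by tracking the gradients (Fernando et al., 2023), or by learning the weights from pairs of independent samples (Chen et al., 2023). Huang and Chen (2026) give a recent analysis of the direction error. These results bound an error that vanishes as more samples are used. To our knowledge, none gives a step that is exactly free of conflict at a fixed batch size. Park et al. (2026) report that per-class normalization is unstable in practice when there are many classes.

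Several ingredients of our rule are known. Its mean is proportional to the direction with prescribed projections on the gradients, a special case of which is IMTL-G (Liu et al., 2021). Replacing an inverse by an adjugate goes back to Branin (1972). That determinants and adjugates of suitable random matrices commute with expectation was used to remove inversion bias by Dereziński and Mahoney (2019). Inner products of distinct samples are a standard device in high-dimensional testing (Chen and Qin, 2010).

Our impossibility proofs use the fact that expectations of statistics are polynomial in the sampling law (Halmos, 1946), and its Gaussian counterpart, the transform of Bargmann (1961). The new step is to show that protecting all classes forces a Gram determinant into every rule, and to compute what this factor costs.

## 3. Structure of the article

Sec. 4 determines when all classes can be decreased. It introduces the rule, proves the matching impossibility result, and gives convergence guarantees. Sec. 5 determines when this can be done efficiently. Theorems marked as informal are restated precisely in the appendix. App. A proves convergence, App. B the upper bounds on the noise, and App. C the lower bounds. App. D lists limitations.

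## 4. Descent Guarantees with Two Examples per Class

### 4.1 Setting

There are $L\ge2$ classes, indexed by $l=0,\dots,L-1$, and parameters $x\in\mathbb R^m$. Example $i$ has loss $f_i$, and $f^{(l)}$ is the mean loss of class $l$. At the current point, let $P_l$ be the law of $\nabla f_i(x)$ for a random example of class $l$. We write
$$g_l=\nabla f^{(l)}(x),\qquad G=[g_0,\dots,g_{L-1}],\qquad \Delta=\det(G^\top G).$$
Thus $g_l$ is the mean of $P_l$, and $\Delta>0$ exactly when the class gradients are linearly independent.

A batch consists of $\tilde n_l$ independent draws from each $P_l$. A *rule* is a measurable, possibly randomized, map from the batch to an integrable direction $d$. The update is $x-\eta d$. The *progress* of class $l$ is
$$q_l=\langle g_l,\mathbb E d\rangle .$$
For a smooth loss and square-integrable $d$, we have $\mathbb E f^{(l)}(x-\eta d)=f^{(l)}(x)-\eta q_l+O(\eta^2)$. If $q_l<0$, class $l$ deteriorates for all small step sizes.

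We call a rule **drop-free** on a family of laws if $q_l\ge0$ for every class and every $(P_0,\dots,P_{L-1})$ in the family. Allowing arbitrary laws is natural. In binary logistic regression at $x=0$, the per-example gradients are the inputs multiplied by $\pm\frac12$, so every pair of laws occurs.

### 4.2 The determinant rule

Take two independent gradient estimates $a_l,b_l$ from each class. They may be two single examples or the averages of two half-batches. Let $A$ and $B$ be the $m\times L$ matrices with these columns. Given target rates $r\in\mathbb R^L_{\ge0}$, set
$$d(A,B,r)=A\,\operatorname{adj}(B^\top A)\,r,\tag{DET}$$
where adj is the adjugate. This costs $O(mL^2+L^3)$ operations. For two classes and $r=(1,1)$, it reads
$$d=\langle b_1-b_0,a_1\rangle\,a_0+\langle b_0-b_1,a_0\rangle\,a_1 .$$

**Theorem 4.1.** *Suppose that the vectors $a_0,\dots,a_{L-1}$ and the pairs $(b_0,r_0),\dots,(b_{L-1},r_{L-1})$ are independent and integrable, with $\mathbb EA=\mathbb EB=G$. Then*
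$$\mathbb E d=G\operatorname{adj}(G^\top G)\,\mathbb Er,\qquad q_l=\Delta\,\mathbb E r_l\quad\text{for every }l .$$
*In particular, (DET) is drop-free on all laws with a finite mean.*

*Proof.* Let $B_{l\leftarrow v}$ be $B$ with column $l$ replaced by $v$. Expanding along row $l$ gives
$$\langle v,d\rangle=\sum_l r_l\det\big(B_{l\leftarrow v}^\top A\big).\tag{1}$$
The $l$-th term is linear in each of $a_0,\dots,a_{L-1}$, in each $b_k$ with $k\ne l$, and in $r_l$. These variables are independent, so the expectation replaces each by its mean. Finally, $G^\top G\operatorname{adj}(G^\top G)=\Delta I$. ∎

Neither the class frequencies nor the noise levels appear in the progress. Directional noise therefore does not bias this rule. The rates $r$ are free. For example, $r_l=0$ leaves class $l$ unchanged to first order while the others are trained.

### 4.3 What no rule can do

The rule needs two examples from every class, and it makes no progress when $\Delta=0$. Both restrictions are unavoidable.

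**Theorem 4.2.** *Let a rule be drop-free on the finitely supported laws. Then the following hold for all such laws.*

*(a) If $\tilde n_k\le1$, then $q_l=0$ for every $l\ne k$. This remains true if the rule is given $P_l$ exactly for all $l\neq k$.*

*(b) For any finite batch sizes, $\Delta=0$ implies $q_l=0$ for every $l$.*

*Proof.* Since $\sum_kc_kq_k=\langle\sum_kc_kg_k,\mathbb Ed\rangle$ and every $q_k\ge0$,
$$\sum_kc_kg_k=0,\quad c\ge0,\quad c_l>0\qquad\Longrightarrow\qquad q_l=0 .\tag{2}$$

(a) Fix the laws other than $P_k$. Then $q_l=\int\psi\,dP_k$ for some function $\psi$, and point masses show that $\psi\ge0$. Given any vector $z$, let $P_k$ put mass $\frac12$ on each of $z$ and $-2g_l-z$. Then $g_k=-g_l$, so $q_l=0$ by (2). Hence $\psi(z)=0$.

(b) Suppose first that $g_l+\sum_{k\ne l}c_kg_k=0$ for some real $c_k$. For each $k$ with $c_k\neq0$, replace $P_k$ by $(1-t_k)P_k+t_kP_k^-$, where $P_k^-$ is the reflection of $P_k$ through the origin. The new mean is $(1-2t_k)g_k$. Because the batch is finite, $q_l$ is a polynomial in the $t_k\in[0,1]$. By (2), it vanishes on the open box where each $1-2t_k$ has the sign of $c_k$. It therefore vanishes at $t=0$.

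Otherwise $\Delta=0$ implies that some $g_j$ with $j\ne l$ lies in the span of the $g_k$ with $k\ne j,l$. Replace $P_j$ by $(1-\varepsilon)P_j+\varepsilon\delta_{g_l}$. For $\varepsilon>0$ the first case applies, and continuity gives $q_l=0$ at $\varepsilon=0$. ∎

Together, the two theorems give a complete characterization:

> *Some drop-free rule makes strict progress on all classes at given laws if and only if every class has at least two examples in the batch and the class gradients are linearly independent.*

Part (b) also covers the usual remedies. Oversampled SGD, PCNSGD with or without oversampling, and mini-batch MGDA all make progress when every example has the same nonzero gradient. In that situation $\Delta=0$. None of them is therefore drop-free, at any batch size.

### 4.4 Convergence

We now iterate $x_{t+1}=x_t-\eta_td_t$ with two fresh examples per class, drawn with replacement.

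**Theorem 4.3 (Informal).**

*(a) For smooth losses whose gradients have bounded second moments, the step size $c/\sqrt T$ gives $\min_{t<T}\mathbb E\Delta(x_t)=O(1/\sqrt T)$. No expected class loss rises by more than $O(c^2)$ during the run.*

*(b) For a linear softmax classifier with linearly independent inputs, a small constant step size decreases every class loss in conditional expectation at every step. All class losses tend to zero almost surely.*

In contrast to Theorem 5.1 of Francazi et al. (2023), part (a) has no noise floor and no assumption on the angles along the trajectory. Its stationarity measure is weaker than the per-class gradient norm. Th. 4.2(b) shows why this is necessary: every drop-free rule stalls where $\Delta=0$.

## 5. Directional Noise Sets a Critical Batch Size

Noise no longer biases the step, but it still limits the step size. We measure this by
$$\nu=\frac{\mathbb E\|d\|^2}{\|\mathbb Ed\|^2}.$$
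For an $L_2$-smooth loss with $q_l>0$, the best step size guarantees a decrease of $q_l^2/(2L_2\mathbb E\|d\|^2)$. This is $1/\nu$ times the guarantee for a noiseless step in the same direction. So $\nu$ is the slowdown caused by sampling.

Suppose that $P_l$ has covariance at most $\sigma_l^2\Sigma$, with $\sigma_l>0$. The relevant quantity is the signal-to-noise matrix
$$K_{kl}=\frac{\sqrt{\tilde n_k\tilde n_l}}{\sigma_k\sigma_l}\,\langle g_k,g_l\rangle .$$
In this section, $K$ is invertible and $r\neq0$ is deterministic.

### 5.1 Arbitrary noise

**Theorem 5.1.** *Let the $\tilde n_l$ be even, and apply (DET) to half-batch averages. If the smallest eigenvalue $\kappa$ of $K$ satisfies*
$$\kappa\ge32\big(L\|\Sigma\|+\sqrt L\,\|\Sigma\|_F\big),$$
*then $\nu\le3+11\operatorname{tr}\Sigma/\kappa$.*

For comparison, ordinary SGD on class $l$ alone has $\nu=1+\operatorname{tr}\Sigma/K_{ll}$ when the covariance bound is attained. For well-conditioned $K$, protecting all classes thus costs a constant factor.

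As an example, take well-conditioned unit gradients and noise of total variance $\tau$, spread evenly over $m\ge L$ directions. By Sec. 5.1 of Francazi et al. (2023), the shortening caused by normalization is small only when $\tilde n_l\gg\tau$. Th. 5.1 needs only $\tilde n_l\gtrsim\tau\sqrt{L/m}$. When $m\gg L\tau^2$, two examples per class are already efficient.

### 5.2 A sharp threshold

To compare with all other rules, we use the *Gaussian family* $P_l=\mathcal N(g_l,\sigma_l^2I_m)$, with the $\sigma_l$ known and $G$ arbitrary. We consider *equivariant* rules, for which an orthogonal transformation of all input gradients transforms the output in the same way. This only excludes prior knowledge of the orientation of $G$. Under a uniformly random orientation, any rule has the same average progress and second moment as the equivariant rule $X\mapsto O^\top d(OX)$, with $O$ Haar distributed. The latter is drop-free if $d$ is.

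The *symmetrized* determinant rule averages (DET) over all choices of an ordered pair of distinct batch elements from each class. It has the same mean as (DET). Define
$$\Theta=m\operatorname{tr}K^{-2},\qquad \Lambda=\max_{u\ge0}\big[\log\det(I+u\,mK^{-2})-u\big].$$
By concavity, $\Lambda=0$ if and only if $\Theta\le1$.

**Theorem 5.2 (Informal).** *Let $1\ll L\ll m$, let all $\tilde n_l$ be large, and let the eigenvalues of $K$ be of order $\sqrt{Lm}$.*

*(a) If $\Theta<1$, the symmetrized determinant rule has the same $\nu$ as SGD, up to a constant.*

*(b) If $\Theta>1$, then $\Lambda$ is proportional to $L$, and every equivariant drop-free rule is slower than SGD by a factor at least $e^{\Lambda-o(L)}$. The symmetrized determinant rule attains $e^{\Lambda+o(L)}$.*

For orthonormal class gradients, with $\tilde n$ examples per class and total noise variance $\tau$ per example, the threshold and exponent are
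$$\tilde n_*=\tau\sqrt{L/m},\qquad \frac\Lambda L=2\log\frac{\tilde n_*}{\tilde n}-1+\frac{\tilde n^2}{\tilde n_*^2}\quad\text{for }\tilde n<\tilde n_* .$$
The half-batch rule, which is much cheaper to compute, satisfies the same upper bounds with twice the batch size.

*Proof sketch of the lower bound.* The mean of any rule is an entire function of $G$. Its second moment is at least the mean square of this function under *complex* Gaussian perturbations of $G$. By (2), the progress of a drop-free rule is divisible by $\det(G^\top G)$. The logarithm of the remaining factor is plurisubharmonic, so that factor cannot compensate for the growth of the determinant. What remains is the expected logarithm of a random determinant, which we bound below by $\Lambda-o(L)$. The full proof is in Apps. B and C.

### 5.3 Tolerating small harm

Th. 5.2 concerns rules that are exactly drop-free. The next result makes no such assumption.

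**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. In the Gaussian family, let $L\ge100$, $m\ge4L$, $K=\kappa I$ and $\Theta=Lm/\kappa^2\ge1$. Suppose that an equivariant rule has progress vector $q\ne0$ at $K$, and that $\nu\le c\,\Theta\,m/\kappa$. Then there are a matrix $K'$ with $\|K'-K\|\le8\kappa/\sqrt L$ and a class $l$ whose progress at $K'$ satisfies*
$$q'_l\le-\|q\|/\sqrt L .$$
*Here the progress of each class $k$ is measured in units of $\sigma_k/\sqrt{\tilde n_k}$.*

In this setting, SGD has $\nu=1+m/\kappa\le2m/\kappa$. Consider any rule with comparable noise, run at a small enough constant fraction of the critical batch size. It must harm some class as fast as it helps a typical class at $K$. This happens at nearly orthogonal class gradients, where common descent directions exist.

## 6. Discussion

The batch size needed to remove the MID has two thresholds. The first concerns bias and equals two examples per class, whatever the noise. The second concerns variance. For isotropic Gaussian noise it is given by $m\operatorname{tr}K^{-2}=1$, far below the size at which the class gradients themselves are accurate. The reason for the gap is that a rule needs only the inner products between class gradients.

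Class frequencies enter neither threshold. This gives oversampling a precise role: it supplies the examples that every drop-free rule needs from the rare classes. Th. 4.2 shows that the way these examples are combined matters as well.

The lower bounds apply to the first step of any optimizer, including one with momentum. If the batch is the whole training set and the $f^{(l)}$ are population losses, they describe how much data a rare class needs before a small step can be trusted on test data. Natural next questions are the sharp threshold for anisotropic noise and the exact trade-off between tolerated harm and slowdown.

# Appendix

The letters $c,C$ denote positive constants that may change between lines, except where $c$ sets a step size. We write $e_k$ for the $k$-th elementary symmetric polynomial, applied to the eigenvalues when its argument is a matrix. For complex matrices, $\top$ is the transpose without conjugation, and norms are Hermitian. A standard complex Gaussian is circularly symmetric with $\mathbb E|z|^2=1$. Its powers are orthogonal, and $\mathbb E|z^k|^2=k!$.

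## A. Convergence of the determinant rule

**Theorem A.1 (Formal version of Theorem 4.3).**

*(a) Let each $f^{(l)}$ be $L_2$-smooth and bounded below, and let $\mathbb E\|\nabla f_i(x)\|^2\le L_1^2$ within each class, for all $x$. Take $r=(1,\dots,1)$ and $\eta_t=c/\sqrt T$. Put $V=L^2L_1^{4L-2}$ and $D_0^{(l)}=f^{(l)}(x_0)-\inf f^{(l)}$. Then, for all $l$ and $s\le t\le T$,*
$$\min_{j<T}\mathbb E\Delta(x_j)\le\frac1{\sqrt T}\Big(\frac{D_0^{(l)}}c+\frac{L_2Vc}2\Big),\qquad \mathbb Ef^{(l)}(x_t)\le\mathbb Ef^{(l)}(x_s)+\frac{L_2Vc^2}2 .$$

*(b) Consider cross-entropy on $n$ examples, $f_i=\log(1+\sum_{j\ne y_i}e^{-h_{ij}})$, where the $h_{ij}(x)$ are the logit differences. Suppose that, uniformly in $x$, the $h_{ij}$ have bounded gradients and Hessians, and the Gram matrix of all the $\nabla h_{ij}$ is at least $\mu I$ with $\mu>0$. This holds for a linear softmax model with linearly independent inputs. Let $r_l=1-e^{-f_i}$, where $i$ is the example that gives $b_l$.*

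*There is $c_0>0$ such that the following holds for positive step sizes, determined by the past, with $\eta_t\Delta(x_t)\le c_0$ and $\sum_t\eta_t=\infty$. Each $f^{(l)}(x_t)$ strictly decreases in conditional expectation at every step, and tends to zero almost surely. Every small constant step size is admissible. If $\eta_t\Delta(x_t)$ is also bounded away from zero, convergence is almost surely geometric.*

*Proof.* By (1) and Hadamard's inequality,
$$\|d\|\le\sum_lr_l\prod_k\|a_k\|\prod_{k\ne l}\|b_k\|.\tag{3}$$

(a) Independence and (3) give $\mathbb E\|d\|^2\le V$. By smoothness and Th. 4.1,
$$\mathbb Ef^{(l)}(x_{t+1})\le\mathbb Ef^{(l)}(x_t)-\eta_t\,\mathbb E\Delta(x_t)+\tfrac12L_2V\eta_t^2 .$$
Summing over $t$ gives both claims.

(b) Here constants may depend on the model and the data. Let $p_{ij}$ be the predicted probability of the wrong label $j$. Put $p_i=\sum_{j\ne y_i}p_{ij}=1-e^{-f_i}$, and let $p^{(l)}$ be the mean of $p_i$ over class $l$. From $\nabla f_i=-\sum_jp_{ij}\nabla h_{ij}$ we get
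$$\|\nabla f_i\|\le Cp_i,\qquad \|\nabla^2f_i\|\le Cp_i,\qquad \|\nabla\log p_i\|\le C .$$
The Gram assumption gives $\|Gv\|^2\ge c\sum_l(p^{(l)}v_l)^2$ for all $v$. Hence
$$c\prod_l(p^{(l)})^2\le\Delta\le C .$$
Since $p_i\le np^{(l)}$ within class $l$, inequality (3) gives $\|d\|\le C\Delta$ for every batch.

For small $c_0$, each step has length at most one, so $\|\nabla^2f^{(l)}\|\le Cp^{(l)}(x_t)$ along it. Put $s_t=\eta_t\Delta(x_t)$. Taylor's formula and Th. 4.1 give
$$\mathbb E_tf^{(l)}(x_{t+1})\le f^{(l)}(x_t)-(s_t-Cs_t^2)\,p^{(l)}(x_t)\le f^{(l)}(x_t)-\tfrac12s_t\,p^{(l)}(x_t).$$
So, almost surely, $f^{(l)}(x_t)$ converges and $\sum_ts_tp^{(l)}(x_t)<\infty$.

If $\sum_ts_t$ were finite, $x_t$ would converge, and $\Delta(x_t)$ would have a positive limit. This contradicts $\sum_t\eta_t=\infty$. Therefore $p^{(l)}(x_t)\to0$ along a subsequence, and the limit of $f^{(l)}(x_t)$ is zero.

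For the last claim, put $\varepsilon_t=s_tp^{(l)}(x_t)/(2f^{(l)}(x_t))\le c_0/2$. The process $f^{(l)}(x_t)/\prod_{j<t}(1-\varepsilon_j)$ is a nonnegative supermartingale, so it is almost surely bounded. Since $p^{(l)}/f^{(l)}\to1$, the decay is geometric. ∎

## B. Upper bounds on the noise

For every invertible $L\times L$ matrix $M$,
$$d(AM,BM,M^\top r)=\det(M)^2\,d(A,B,r).\tag{4}$$
Such a change of variables preserves $\nu$. The bounds below hold for $r$ of any sign.

From now on, we multiply the gradients of class $l$ by $\sqrt{\tilde n_l}/\sigma_l$, so that $G^\top G=K$. This preserves the sign of each progress. Let $\kappa_j$ be the eigenvalues of $K$ and put $t_j=1/\kappa_j$.

Suppose that the noise columns are independent Gaussians with a common covariance. Apply (4) with $M=O\operatorname{diag}(\sqrt{t_j})$, where the orthogonal matrix $O$ diagonalizes $K$. The means become orthonormal, the noise columns remain independent, and the covariance of column $j$ is multiplied by $t_j$. This leads to the following lemma.

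### B.1 A counting lemma

**Lemma B.1.** *Let the columns of $G$ be the first $L$ coordinate vectors. Consider noise matrices with independent centered Gaussian entries, entry $(i,j)$ having variance $\lambda_it_j$, in one of two cases:*

- *(R) $A=G+Y$ and $B=G+Y'$, with $Y,Y'$ real and independent;*
- *(C) $A=B=G+Z$, with $Z$ complex and circularly symmetric.*

*Suppose that $w_j>0$ and $\lambda_jt_k+\lambda_kt_j+t_jt_k\sum_i\lambda_i^2\le w_jw_k$ for all $j,k$. Then*
$$\frac{\mathbb E\|d\|^2}{\|r\|^2}\le\Big(1+t_{\max}\sum_i\lambda_i\Big)\frac{w_{\max}}{w_{\min}}\sum_{k=0}^L\frac{(k+2)!}2\,e_k(w_0^2,\dots,w_{L-1}^2).$$
*If $\sum_jw_j^2<1$, the last sum is at most $(1-\sum_jw_j^2)^{-3}$.*

*Proof.* By (1) and the Cauchy–Binet formula, coordinate $v$ of $d$ is
$$\sum_lr_l\sum_{\pi,\pi'}\pm\prod_jA_{\pi(j),j}\prod_{j\ne l}B_{\pi'(j),j}.$$
Here $\pi,\pi'$ are injections from columns to rows with the same image, and $\pi'(l)=v$.

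Split every entry into its mean and its noise. Each nonzero term is then a *diagram*: a bipartite multigraph between rows and columns, whose edges are colored $A$ or $B$ and labeled mean or noise. A mean edge always joins row $j$ to column $j$. A diagram consists of a path from column $l$ to row $v$ and disjoint cycles, all with alternating colors. Its *weight* is the product of the variances of its noise edges.

For fixed $v$, the noise edges determine $l$ and the mean edges. Indeed, column $j$ has degree $2-\mathbf 1_{j=l}$, and the degree of row $j$ has the parity of $\mathbf 1_{j=v}$. Mean edges add equally to these two degrees. So parity identifies $l$, and the column degrees then give the mean edges.

In case (R), the noise monomial also determines the colors. Distinct diagrams are therefore orthogonal.

In case (C), the monomial forgets the colors. The path has one coloring, and so does a doubled mean edge. A doubled noise edge has one coloring, but its second moment is twice its weight. Every other cycle has two colorings. A monomial with $j$ cycles of this last kind arises from $2^j$ diagrams, and its squared coefficient is at most $4^jr_l^2$.

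In both cases, $\mathbb E\|d\|^2$ is thus at most the sum over all diagrams of
$$r_l^2\cdot\text{weight}\cdot2^{\#\{\text{cycles containing a noise edge}\}} .$$

Fix $l$ and the permutation $\varrho=\pi'^{-1}\circ\pi$. Sum over the rows $\pi(j)$ and the labels, dropping injectivity. A column $j$ with $\varrho(j)=k\ne l$ contributes
$$\sum_i(\delta_{ij}+\lambda_it_j)(\delta_{ik}+\lambda_it_k)\le\delta_{jk}+w_jw_k,$$
where $\delta_{jk}$ comes from a doubled mean edge. The column $j_*$ with $\varrho(j_*)=l$ contributes $1+t_{j_*}\sum_i\lambda_i$.

Let $J$ be the set of columns other than $l$ that do not carry a doubled mean edge. Then $\varrho$ permutes $J\cup\{l\}$, and the factors $w_jw_k$ multiply to $(w_l/w_{j_*})\prod_{j\in J}w_j^2$. The sum of $2^{\#\text{cycles}-1}$ over permutations of $k+1$ elements is $(k+2)!/2$. This proves the bound. The last claim follows from $k!\,e_k\le e_1^k$. ∎

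### B.2 Proof of Theorem 5.1

The direction $d$ is affine in each column of $A$ and $B$, and these columns are independent. Hence $\mathbb E\|d\|^2$ depends only on their means and covariances, and it increases with each covariance. After our rescaling, each covariance is at most $2\Sigma$.

Let $\Pi$ be the projection onto the span of $G$. We may replace all columns by Gaussians with covariance
$$\Sigma'=4\|\Sigma\|\,\Pi+4\,\Pi^\perp\Sigma\,\Pi^\perp\succeq2\Sigma .$$
Apply (4) as above, and choose an orthonormal basis that starts with the new means and diagonalizes $\Sigma'$. This is case (R), with $t_j\le1/\kappa$, with $\lambda_j=4\|\Sigma\|$ for $j<L$, and with
$$\sum_i\lambda_i\le4(L\|\Sigma\|+\operatorname{tr}\Sigma),\qquad\sum_i\lambda_i^2\le16(L\|\Sigma\|^2+\|\Sigma\|_F^2).$$
We can take all $w_j$ equal, with
$$\sum_jw_j^2=\frac{8L\|\Sigma\|}\kappa+\frac{16(L^2\|\Sigma\|^2+L\|\Sigma\|_F^2)}{\kappa^2}\le\frac{17}{64}.$$
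In these coordinates $\|\mathbb Ed\|=\|r\|$. Therefore
$$\nu\le\Big(\frac{64}{47}\Big)^3\Big(\frac98+\frac{4\operatorname{tr}\Sigma}\kappa\Big)\le3+\frac{11\operatorname{tr}\Sigma}\kappa .\qquad∎$$

### B.3 The Gaussian family

**Theorem B.2 (Formal version of Theorem 5.2).** *Consider a sequence of Gaussian instances with $L\to\infty$, $m/L\to\infty$ and $\min_l\tilde n_l\to\infty$. Suppose that the eigenvalues of $K/\sqrt{Lm}$ stay in a fixed compact subset of $(0,\infty)$. Put $\nu_0=\sqrt{m/L}$.*

*(a) For every $r\ne0$, the symmetrized determinant rule has $\nu\le\nu_0e^{\Lambda+o(L)}$. If $\limsup\Theta<1$, it has $\nu=O(\nu_0)$.*

*(b) Every equivariant rule that is drop-free on the Gaussian family, and has $\mathbb Ed\ne0$ at the given instance, satisfies $\nu\ge\nu_0e^{\Lambda-o(L)}$. The $o(L)$ term does not depend on the rule.*

*(c) If $\liminf\Theta>1$, then $\liminf\Lambda/L>0$.*

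The benchmark $\nu_0$ is that of SGD. Combining the rescaled class means with any fixed weights $v\neq0$ gives $\nu=1+m\|v\|^2/(v^\top Kv)\asymp\nu_0$.

*Proof of (a) and (c).* Put $\theta_j=mt_j^2\asymp1/L$ and $\psi(u)=\sum_j\log(1+u\theta_j)-u$, so that $\Lambda=\max_{u\ge0}\psi(u)$. The inequality $\psi(u)\ge(\Theta-1)u-Cu^2/L$ proves (c).

The function $\psi$ has bounded slope, and $\psi(u)\le-u/2$ for $u\ge CL$. Hence
$$S:=\sum_kk!\,e_k(\theta)=\int_0^\infty e^{\psi(u)}\,du=e^{\Lambda+O(\log L)}.\tag{5}$$

Expand the polynomial $d(G+Z,G+Z,r)$ in the entries of $Z$. It has degree at most two in each column. The symmetrized rule is obtained from it by two substitutions in each column $l$:

- A lone factor $Z_{il}$ becomes the batch mean of noise coordinate $i$. This has second moment $1$.
- A product $Z_{il}Z_{i'l}$ becomes the average of the corresponding product over ordered pairs of distinct examples. This has second moment $(1+\delta_{ii'})\,\tilde n_l/(\tilde n_l-1)$.

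These statistics are centered, orthogonal within a class, and independent between classes. Put $\lambda=\max_l\tilde n_l/(\tilde n_l-1)=1+o(1)$. Term by term, the second moment of the rule is at most $\mathbb E\|d(G+Z,G+Z,r)\|^2$ for complex Gaussian entries of variance $\lambda$.

After applying (4), we are in case (C) with all $\lambda_i=\lambda$. Since $mt_j\to\infty$, we can take $w_j^2=(1+o(1))\theta_j$. The prefactor in Lemma B.1 is $O(\nu_0)$. The sum is at most $(L+2)^2(1+o(1))^LS$, and it is bounded if $\limsup\Theta<1$. With (5), this proves (a). ∎

For the half-batch rule, the same computation applies in case (R) with $\lambda=2$. Doubling the batch halves every $t_j$, which cancels this factor.

## C. Lower bounds for all rules

We use the following standard facts.

- **(F1) Submean inequality.** If $H$ is entire, possibly vector valued, and $Z$ is circularly symmetric, then $\mathbb E\log\|H(z+Z)\|\ge\log\|H(z)\|$ whenever the expectation is defined.
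- **(F2)** For a real polynomial $p$ of degree at most four in a Gaussian vector, $\mathbb P(|p|<\varepsilon\,\mathbb E|p|)\le C\varepsilon^{1/4}$ with $C$ absolute (Carbery and Wright, 2001). Hence $\mathbb E\log|p|\ge\log\mathbb E|p|-C$.
- **(F3)** For an integrable, locally Lipschitz function $\phi$ of a standard real Gaussian vector, $\mathbb Ee^{\phi-\mathbb E\phi}\le\mathbb E\exp(\frac{\pi^2}8\|\nabla\phi\|^2)$ (Pisier, 1986).
- **(F4)** The smallest singular value $s(Z)$ of an $N\times L$ standard complex Gaussian matrix with $N\ge3L$ satisfies $\mathbb E\,s(Z)^{-4}\le C/N^2$. This follows from the usual bounds on the density of the least Wishart eigenvalue (see Chen and Dongarra, 2005).
- **(F5)** For entire $H$ and standard complex Gaussian $Z$, we have $\|H(Z)\|_{L^4}\le\|H(\sqrt3Z)\|_{L^2}$. This is hypercontractivity (Nelson, 1973), since holomorphic monomials of degree $j$ lie in the $j$-th Gaussian chaos.

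### C.1 The structure of an arbitrary rule

Let $m\ge4L$. Fix an equivariant rule with finite second moment at $G$, and let $F(G')$ be its mean at $G'$.

The matrix of batch means is a sufficient statistic and equals $G'+N$, with $N$ standard Gaussian. Expand the conditional mean of $d$ given this statistic in Hermite polynomials around $G$, as $\sum_\beta c_\beta\mathrm{He}_\beta(N)$. Then $F(G+w)=\sum_\beta c_\beta w^\beta$. So $F$ extends to an entire function on $\mathbb C^{m\times L}$, and
$$\mathbb E\|d\|^2\ge\sum_\beta\beta!\,\|c_\beta\|^2\ge\mathbb E\|F(G+Z)\|^2 .\tag{6}$$
Here and below, $Z$ is standard complex Gaussian with columns in the orthogonal complement of the span of $G$. We identify it with an $(m-L)\times L$ matrix. In adapted coordinates, the second inequality in (6) only discards terms.

Put $Q(W)=W^\top F(W)$. At real arguments, this is the progress vector.

**Lemma C.1.**

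*(i) $Q(W)$ depends only on $W^\top W$.*

*(ii) With $\alpha(Z)=K^{-1}G^\top F(G+Z)$,*
$$Q(G+Z)=(K+Z^\top Z)\,\alpha(Z),\qquad\|F(G+Z)\|\ge s(Z)\,\|\alpha(Z)\| .$$

*(iii) If the rule is drop-free, then $Q(W)=\det(W^\top W)\,H(W)$ for an entire function $H$.*

*Proof.* (i) Each homogeneous Taylor component of $Q$ at zero is invariant under $O(m)$. By the first fundamental theorem of invariant theory, it has the form $p(W^\top W)$ for a polynomial $p$.

(ii) For real $W$, equivariance under the reflection that fixes the span of $W$ shows that $F(W)$ lies in this span. Thus all minors of order $L+1$ of $[W,F(W)]$ vanish. They then vanish for complex $W$ too. The matrix $W=G+Z$ has full column rank because $G^\top W=K$. Hence $F(G+Z)=(G+Z)\alpha(Z)$. Both formulas follow from $G^\top Z=0$.

(iii) By (2), $Q$ vanishes at $W=[W',-W'c]$ for all real $W'\in\mathbb R^{m\times(L-1)}$ and all $c$ with positive entries. This set is a cone, so each component $p(W^\top W)$ vanishes on it. The resulting polynomial identity in $(W',c)$ holds for all complex values.

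As $W'^\top W'$ ranges over all complex symmetric matrices, $W^\top W$ ranges over all symmetric matrices having a null vector with nonzero last coordinate. These are dense among the singular symmetric matrices. Therefore $Q(W)=0$ whenever $\det(W^\top W)=0$.

The polynomial $\det(W^\top W)$ has no repeated factor. A repeated factor would involve some column and force the determinant, as a quadratic form in that column, to have rank at most one. But this rank is $m-L+1$ when the other columns are real and orthonormal. Finally, an entire function that vanishes on the zero set of a square-free polynomial is divisible by that polynomial. ∎

### C.2 The logarithm of the determinant

**Lemma C.2.** *Under the assumptions of Theorem B.2,*
$$\mathbb E\log\frac{|\det(K+Z^\top Z)|^2}{(\det K)^2}\ge\Lambda-o(L).$$

*Proof.* We compute the second moment, and then show that a truncated version of the logarithm is concentrated.

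*Step 1: moments.* Let $Y$ be an $N\times k$ standard complex Gaussian matrix. By Cauchy–Binet, $\det(Y^\top Y)=\sum_R\det(Y_R)^2$, summed over sets $R$ of $k$ rows. The terms are orthogonal. By Gram–Schmidt, $|\det Y_R|^2$ is a product of independent Gamma variables with shapes $1,\dots,k$, so $\mathbb E|\det Y_R|^4=k!\,(k+1)!$. Thus
$$\mathbb E|\det(Y^\top Y)|^2=(k+1)!\,N(N-1)\cdots(N-k+1).\tag{7}$$
The polynomial $|\det(Y^\top Y)|^2$ is nonnegative and has degree four in each column. Averaging over some of the columns preserves nonnegativity and the degree bound. Applying (F2) one column at a time gives, for $N\ge2k$,
$$\mathbb E\log|\det(Y^\top Y)|^2\ge k\log(ckN).\tag{8}$$

Fix small $\delta,\varepsilon>0$. Split the rows of $Z$ into blocks $Z_1,Z_2$, where $Z_2$ has $\lceil\delta m\rceil$ rows, and put $X=K+Z_1^\top Z_1$. By orthogonal invariance we may take $K$ diagonal. Then
$$\frac{\det X}{\det K}=\sum_J\det(Z_{1,J}^\top Z_{1,J})\prod_{j\in J}t_j ,$$
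summed over sets $J$ of columns. These terms are orthogonal as well. Since $m/L\to\infty$, (7) eventually gives
$$\mathbb E|\det X|^2\ge(\det K)^2(1-2\delta)^LS.\tag{9}$$

*Step 2: concentration.* Let $s_j$ be the singular values of $X$, and put
$$\phi=\sum_j\log\max(s_j^2,\varepsilon^2Lm)\ge\log|\det X|^2 .$$
As a function of $X$, this is $2/(\varepsilon\sqrt m)$-Lipschitz in the Frobenius norm. In the real Gaussian coordinates of $Z_1$, we therefore have $\|\nabla\phi\|^2\le8\|Z_1\|^2/(\varepsilon^2m)$.

The norm $\|Z_1\|$ has mean $O(\sqrt m)$ and sub-Gaussian fluctuations of order one. So the right side of (F3) is bounded for fixed $\varepsilon$ and large $m$. Hence
$$\mathbb E\phi\ge\log\mathbb E|\det X|^2-O_\varepsilon(1).\tag{10}$$

*Step 3: removing the truncation.* Condition on $X$. The Takagi factorization gives $X=U^\top DU$, with $U$ unitary and $D=\operatorname{diag}(s_j)$. Since $Z_2U^{-1}$ has the law of $Z_2$, we may replace $X$ by $D$ in $|\det(X+Z_2^\top Z_2)|$.

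Let $J=\{j:s_j^2<\varepsilon^2Lm\}$ and $k=|J|$. Let $Y$ consist of the columns of $Z_2$ in $J$. By (F1), setting the other columns to zero does not increase the expected logarithm:
$$\mathbb E_{Z_2}\log|\det(D+Z_2^\top Z_2)|^2\ge\sum_{j\notin J}\log s_j^2+\mathbb E\log|\det(D_J+Y^\top Y)|^2 .$$
By circular symmetry of $Y$, the last term is unchanged if $D_J$ is multiplied by a uniformly random phase. By (F1) applied to this phase, it is at least its value at $D_J=0$. Using (8), the right side is therefore at least
$$\phi+k\log\frac{c\,\delta k}{\varepsilon^2L}\ge\phi-\frac{C\varepsilon^2L}\delta .$$
The last step uses $k\log(k/y)\ge-y/e$, with $0\log0=0$.

Combining this with (5), (9) and (10), the left side of the lemma is at least
$$\Lambda+L\log(1-2\delta)-C\varepsilon^2L/\delta-O_\varepsilon(\log L).$$
Divide by $L$ and pass to the limit along the sequence. Then let $\varepsilon\to0$, and finally $\delta\to0$. ∎

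### C.3 Proof of Theorem B.2(b)

If the second moment is infinite, there is nothing to prove. Otherwise, Lemma C.1 gives
$$\|F(G+Z)\|\ge\frac{s(Z)}{\|K+Z^\top Z\|}\;|\det(K+Z^\top Z)|\;\|H(G+Z)\| .$$
By (6) and Jensen's inequality, $\log\mathbb E\|d\|^2\ge\mathbb E\log\|F(G+Z)\|^2$. We bound the factors in turn.

- By (F4), $\mathbb E\log s(Z)^2\ge\log(cm)$.
- We have $\mathbb E\|K+Z^\top Z\|_F^2=\|K\|_F^2+L(L+1)(m-L)$, so $\mathbb E\log\|K+Z^\top Z\|^2\le\log(CL^2m)$.
- By (F1), $\mathbb E\log\|H(G+Z)\|^2\ge\log\big(\|q\|^2/(\det K)^2\big)$. This expectation is defined because $\log^+\|Q(G+Z)\|$ and $\log|\det(K+Z^\top Z)|$ are integrable.

With Lemma C.2, these give $\mathbb E\|d\|^2\ge cL^{-2}\|q\|^2e^{\Lambda-o(L)}$. On the other hand,
$$\|\mathbb Ed\|^2=q^\top K^{-1}q\le\frac{C\|q\|^2}{\sqrt{Lm}}.$$
Hence $\nu\ge cL^{-1}\nu_0e^{\Lambda-o(L)}$, and the factor $cL^{-1}$ is absorbed in the exponent. ∎

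### C.4 Proof of Theorem 5.3

We use only parts (i) and (ii) of Lemma C.1. Put $\alpha^0=\alpha(0)=q/\kappa$ and $u=\alpha^0/\|\alpha^0\|$. Define
$$N_l^2=\frac1m\,\mathbb E\big[s(Z)^2|\alpha_l(Z)|^2\big],\qquad N^2=\sum_lN_l^2 .$$
By (6) and the hypothesis on $\nu$,
$$N^2\le\frac{\nu\kappa\|\alpha^0\|^2}m\le c\,\Theta\,\|\alpha^0\|^2.\tag{11}$$

*The perturbation.* By averaging, some class $l$ has $u_l^2+N_l^2/N^2\le2/L$. Let $\mathbf e$ be the $l$-th coordinate vector, and put
$$E=-\frac{4\kappa}{\sqrt L}\,(\mathbf e\,u^\top+u\,\mathbf e^\top),\qquad K'=K+E .$$
Then $\|E\|_F\le8\kappa/\sqrt L<\kappa$, so $K'$ is positive definite and is the Gram matrix of real gradients.

Write $E=\zeta_1v_1v_1^\top+\zeta_2v_2v_2^\top$, with $v_1,v_2$ real and orthonormal. Put $p=\lfloor(m-L)/2\rfloor$. Let the complex matrix $Z_0$ have $p$ rows equal to $\sqrt{\zeta_1/p}\,v_1^\top$, another $p$ rows equal to $\sqrt{\zeta_2/p}\,v_2^\top$, and any remaining row zero. Then $Z_0^\top Z_0=E$. By Lemma C.1, the progress at $K'$ is $q'=K'\alpha'$, where $\alpha'=\alpha(Z_0)$. In particular, $\alpha'$ is real.

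*The rule barely responds.* Orthogonality of monomials gives the reproducing formula
$$\alpha(Z_0)=\mathbb E\Big[\alpha(Z)\exp\sum_{i,j}(Z_0)_{ij}\overline{Z_{ij}}\Big].$$
By equivariance, $\alpha(Z_0)$ is unchanged when rows of $Z_0$ change sign. Averaging over these signs gives
$$\alpha'-\alpha^0=\mathbb E\big[\alpha(Z)\,(R(\overline Z)-1)\big],\qquad R(Z)=\prod_i\cosh\Big(\sum_j(Z_0)_{ij}Z_{ij}\Big).$$
For a standard complex Gaussian $z$, we have $\mathbb E|\cosh(yz)|^2=\cosh|y|^2\le e^{|y|^4/2}$. By (F5) and $\Theta\ge1$,
$$\|R-1\|_{L^4}^2\le\exp\Big(\frac{9\|E\|_F^2}{2p}\Big)-1\le\frac C\Theta .$$
Apply Hölder's inequality with exponents $2,4,4$ to the factors $s(Z)\alpha(Z)$, $1/s(Z)$ and $R-1$, and use (F4). With $\chi=C/\sqrt\Theta$, this gives
$$|\alpha'_l-\alpha^0_l|\le\chi N_l,\qquad|\langle u,\alpha'-\alpha^0\rangle|\le\chi N .$$
By (11), $\chi N\le\|\alpha^0\|/4$ if the absolute constant $c$ is small enough.

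*Class $l$ is harmed.* We now have
$$|\alpha_l'|\le\tfrac54\sqrt{2/L}\,\|\alpha^0\|,\qquad \langle u,\alpha'\rangle\ge\tfrac34\|\alpha^0\| .$$
For $L\ge100$, we also have $4|u_l|/\sqrt L\le0.06$. Therefore
$$q'_l=\kappa\Big(1-\frac{4u_l}{\sqrt L}\Big)\alpha'_l-\frac{4\kappa}{\sqrt L}\langle u,\alpha'\rangle\le\frac{\kappa\|\alpha^0\|}{\sqrt L}\Big(1.06\cdot\frac{5\sqrt2}4-3\Big)\le-\frac{\|q\|}{\sqrt L}.\qquad∎$$

## D. Limitations

- The descent guarantees hold in expectation over the batch. A single step can raise a class loss, and recall is not covered.
- The lower bounds concern rules that use one batch of fixed size. Optimizers that pool earlier gradients effectively use larger batches. Random batch sizes without an upper bound are also outside the model.
- Theorems 5.2 and 5.3 assume isotropic Gaussian noise. For general noise we prove only the upper bound of Th. 5.1.
- The ratio $\nu$ describes a well-chosen step size. The scale of (DET) varies with $\Delta$, so a constant step size converges in Th. A.1(b) but can be slow. The geometric rate there requires knowing $\Delta$ up to a constant factor.
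- The results are theoretical, and the rule has not been tested on deep networks.
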